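# SEQUENTIAL SYSTEMS OF LINEAR EQUATIONS AS A DELAYED CUBIC NEWTON METHOD – DEGENERATE CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of sequential systems of linear equations (SSLE) of Gao, Guo, He and Wu keeps its constraint weights positive by bounding them below by the length of the previous direction. We show that this safeguard acts as a cubic regularization delayed by one iteration. A variant with the same coefficient matrix and weight rule, exact Hessians and one factorization per iteration generates feasible points with $f(x_k)-f^*=O(k^{-2})$, where the constant depends on the problem. We assume convex data with locally Lipschitz Hessians, a compact level set, independent active gradients, and a rank condition that holds for every polytope. Each nonaffine constraint must be inactive at all solutions or have a positive multiplier below the cap on the weights. No second order sufficient condition and no knowledge of Lipschitz constants is needed. The exponent 2 is sharp for the variant. The original algorithm with exact Hessians does not attain it: its worst-case exponent is at most $2/(4-\tau)$, where $\tau\in(2,3)$ is its bending parameter.

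*Key words:* Inequality constraints, Sequential systems of linear equations, Cubic regularization, Convex optimization, Rate of convergence.

## 1. Introduction

We study the problem

$$(IP)\qquad \min f(x)\quad \text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,m,$$

where $f,g_j:E^n\to E$ are smooth convex functions, and we denote its optimal value by $f^*$.

Panier, Tits and Herskovits [2] replaced the quadratic subproblems of feasible SQP methods by linear systems. Gao, Guo, He and Wu [1] arranged that all systems of an iteration share one coefficient matrix. Further developments include [4–7]. The rate theorems of these papers are local and assume a second order sufficient condition. To our knowledge, no published rate for these algorithms covers problems in which that condition fails.

Our starting point is the rule by which Algorithm A of [1], following [2], updates the weights in its matrix:

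$$\mu_{k+1,j}=\min\{\max\{\lambda^0_{kj},\|d_k\|\},\bar\mu\}.\tag{1.1}$$

Here $d_k$ is the search direction and $\lambda_k^0$ is a multiplier estimate. The lower bound $\|d_k\|$ is there to keep the matrix nonsingular, but it has a second effect. At an interior point the first direction $d_k^0$ solves

$$\Big(H_k+\sum_{j=1}^m\frac{\mu_{kj}}{-g_j(x_k)}\nabla g_j(x_k)\nabla g_j(x_k)^T\Big)d_k^0=-\nabla f(x_k).$$

A constraint far from activity typically has weight $\|d_{k-1}\|$. The inactive constraints, which an SQP step ignores, therefore add to $H_k$ a multiple of $\|d_{k-1}\|$. The cubic Newton method of Nesterov and Polyak [8] adds a multiple of $\|d_k\|$, and its error on convex problems is $O(k^{-2})$. This suggests a question: *does rule (1.1) give an SSLE algorithm the rate of the cubic Newton method?*

The delay is a real obstacle. For a linear objective the rule controls only the product $\|d_{k-1}\|\,\|d_k\|$. The lengths can then alternate between very long and very short, and the regularization is far from the right size at every iteration. We prove the following.

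(1) A variant of Algorithm A, called Algorithm B, has error $O(k^{-2})$ under assumptions B1–B4 below (Theorem 4.3). For a convex objective with locally Lipschitz Hessian on a nondegenerate polytope nothing further is required, not even strict complementarity or uniqueness of the solution (Corollary 4.4).

(2) Algorithm B remains one-step superlinear under the usual second order, strict complementarity and cap conditions (Theorem 4.5).

(3) The exponent 2 cannot be improved for Algorithm B (Theorem 6.1). Algorithm A itself, with exact Hessians, falls short of it on a polynomial problem in two variables (Theorem 6.2).

The main idea is that a growth of the oscillation of $\|d_k\|$ is paid for by a large decrease of $f$, while an iteration with a small decrease damps the oscillation.

The closest earlier results come from outside the SSLE literature. Mishchenko [9] and Doikov and Nesterov [10] obtain $O(k^{-2})$ by regularizing with the square root of the gradient norm. They either need a Lipschitz constant or change the matrix during a search for it, and constraints enter only through a constrained subproblem. For nonlinear constraints, Nabou and Necoara [11] obtain $O(k^{-2})$ by solving a subproblem with cubic constraints at each iteration. The barrier methods of Hinder and Ye [12] and Hamad and Hinder [13] reach accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-2/3})$ iterations. Theorem 4.3 gives $O(\varepsilon^{-1/2})$ factorizations, and appears to be the first such bound for a feasible descent method that treats nonlinear convex constraints by linear systems alone. It holds for each fixed problem in our class, so it does not supersede the uniform bounds of [12, 13], whose regularity assumptions are different. Accelerated methods have larger exponents in the unconstrained case; see [14].

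Section 2 states the algorithm. Sections 3 and 4 treat global convergence and the rate. Section 5 comments on implementation, and Section 6 gives the lower bounds.

## 2. Algorithm B

Let $X$ be the feasible set, $x_0\in X$, and $X_0=\{x\in X\mid f(x)\le f(x_0)\}$. Put $L(x,\mu)=f(x)+\sum_j\mu_jg_j(x)$, $e=(1,\dots,1)^T$, and

$$s_j=-g_j(x),\qquad a_j=\nabla g_j(x),\qquad A=(a_1,\dots,a_m),$$

$$F(x,H,\mu)=\begin{pmatrix}H&A\\ MA^T&G\end{pmatrix},\qquad M=\operatorname{diag}(\mu_j),\quad G=\operatorname{diag}(g_j(x)).$$

Three assumptions are in force throughout.

**B1.** The functions $f,g_j$ are convex on $E^n$ with locally Lipschitz Hessians, and $X_0$ is compact.

**B2.** At each $x\in X_0$ the gradients of the active constraints are linearly independent.

**B3.** At each $x\in X_0$ the matrix $\nabla^2f+\sum_{j=1}^m(\nabla^2g_j+a_ja_j^T)$ is positive definite.

The sum in B3 includes the inactive constraints, so B3 is a condition on the description of the problem and does not restrict its degeneracy. By B1 and B2 the solution set $X^*$ is nonempty and compact, and all solutions have the same unique Kuhn–Tucker (K-T) multiplier $\lambda^*$.

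**ALGORITHM B.**

*Parameters.* $\alpha\in(0,\frac12)$; $\beta,\theta,\gamma\in(0,1)$; $\tau\in(2,3)$; $\bar\mu>0$.

*Data.* $x_0\in X$ and $0<\mu_{0j}\le\bar\mu$ for all $j$. Set $k=0$.

**Step 1. Directions.** Let $H_k=\nabla^2_{xx}L(x_k,\mu_k)$ and $F_k=F(x_k,H_k,\mu_k)$.

(1) Solve

$$F_k\binom{d_k^0}{\lambda_k^0}=\binom{-\nabla f(x_k)}{0}.$$

Put $v_{kj}=\min\{\lambda^0_{kj},0\}$ and $\delta_k=-\nabla f(x_k)^Td_k^0+\|v_k\|^2$. Stop if $\delta_k=0$.

(2) Put

$$\zeta_k=\min\{\delta_k,\|d_k^0\|^2+\|v_k\|^2\},\qquad \rho_k=\frac{(1-\theta)\zeta_k}{1+|e^T\lambda_k^0|},\qquad \omega_k=v_k-\rho_ke,$$

and solve

$$F_k\binom{d_k}{\lambda_k}=\binom{-\nabla f(x_k)}{M_k\omega_k}.$$

(3) Let $I_k=\{j\mid\lambda^0_{kj}\ge -g_j(x_k)\}$. Put $h_{kj}=\mu_{kj}g_j(x_k+d_k)$ for $j\in I_k$, and $h_{kj}=0$ otherwise. Solve

$$F_k\binom{\hat d_k-d_k}{\hat\lambda_k}=-\binom{0}{\phi_ke+h_k},\qquad \phi_k=\max\Big\{\|d_k\|^\tau,\ \max_{j\in I_k,\ \lambda_{kj}\ne0}\Big|\frac{\mu_{kj}}{\lambda_{kj}}-1\Big|^\gamma\|d_k\|^2\Big\}.$$

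Reset $\hat d_k=d_k$ if $I_k=\emptyset$ or $\|\hat d_k-d_k\|>\|d_k\|$.

**Step 2. Line search.** If $x_k+\hat d_k\in X$ and $f(x_k+\hat d_k)\le f(x_k)+\alpha\nabla f(x_k)^Td_k$, put $x_{k+1}=x_k+\hat d_k$ and $t_k=1$. Otherwise put $x_{k+1}=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$x_k+td_k\in X,\qquad f(x_k+td_k)\le f(x_k)+\alpha t\nabla f(x_k)^Td_k.\tag{2.1}$$

**Step 3. Updates.** Define $\mu_{k+1}$ by (1.1), increase $k$ by one and go to Step 1.

The matrix, the systems in Steps 1(1) and 1(3), and the weight rule are taken from [1]. Apart from allowing Hessian approximations, Algorithm A of [1] differs in three respects.

- It takes $v_{kj}=-\lambda^0_{kj}g_j(x_k)\|d_k^0\|^2$ when $\lambda_{kj}^0>0$.
- It first computes a direction $d_k^1$ with $\omega_k=v_k$. It then computes $d_k$ with $\omega_k=v_k-\varrho_ke$, where $0<\varrho_k\le|\nabla f(x_k)^Td_k^1|\,\|d_k^1\|^\eta$ and $\eta>2$.
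- It applies the two tests in (2.1) along the arc $x_k+td_k+t^2(\hat d_k-d_k)$.

The use of a second order tilt $\rho_k$ with a straight line search goes back to Herskovits [3].

## 3. Global Convergence

We first estimate one iteration and then compare two consecutive ones. The letters $c,C$ denote positive constants that may depend on the problem, the parameters and the data, but not on $k$. We usually omit the index $k$, and write

$$r=r_k=\|d_k\|,\qquad r'=r_{k-1},\qquad \lambda'=\lambda^0_{k-1},\qquad \underline\mu=\min\{1,\mu_1,\dots,\mu_m\}.$$

Let $\sigma_j=s_j/\mu_j$ and $\Sigma=\operatorname{diag}(\sigma_j)$. The first two systems read

$$Hd^0+A\lambda^0=-\nabla f,\qquad A^Td^0=\Sigma\lambda^0,\tag{3.1}$$

$$Hd+A\lambda=-\nabla f,\qquad A^Td=\Sigma\lambda+\omega.\tag{3.2}$$

For $w\in E^n$ and $\pi\in E^m$ put

$$|\pi|_s=\sum_js_j|\pi_j|,\qquad \mathcal E(w,\pi)=w^THw+\pi^T\Sigma\pi.$$

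**Lemma 3.1.** *For all $x\in X_0$, $\mu\in(0,\bar\mu]^m$, $w$ and $\pi$,*

$$\|\pi\|\le C(\|A\pi\|+|\pi|_s),\tag{3.3}$$

$$\|Hw\|+|\pi|_s\le C\,\mathcal E(w,\pi)^{1/2},\tag{3.4}$$

$$\underline\mu\|w\|^2\le C\big(\mathcal E(w,\pi)+\|A^Tw-\Sigma\pi\|^2\big).\tag{3.5}$$

*Proof.* By B2, the continuous function $\|A\pi\|+|\pi|_s$ is positive on the compact set $X_0\times\{\|\pi\|=1\}$. This gives (3.3). Inequality (3.4) holds because $H$ is bounded and positive semidefinite, and $s_j|\pi_j|=(s_j\mu_j)^{1/2}(\sigma_j\pi_j^2)^{1/2}$. By B3, compactness and convexity,

$$\underline\mu\|w\|^2\le C\Big(w^THw+\sum_j\mu_j(a_j^Tw)^2\Big).$$

Since $\mu_j(\sigma_j\pi_j)^2=s_j\sigma_j\pi_j^2$, (3.5) follows. $\square$

**Lemma 3.2.** *Algorithm B is well defined and stops only at a solution. At each completed iteration, $x_{k+1}\in X_0$, $\|x_{k+1}-x_k\|\le2r_k$, and*

$$\delta^0:=-\nabla f^Td^0=\mathcal E(d^0,\lambda^0),\qquad -\nabla f^Td\ge\theta\delta.\tag{3.6}$$

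*Proof.* A null vector $(w,\pi)$ of $F_k$ satisfies $\mathcal E(w,\pi)=0$, so it vanishes by Lemma 3.1. The formula for $\delta^0$ follows from (3.1). If $\delta=0$, then $Hd^0=0$, $|\lambda^0|_s=0$ and $\lambda^0\ge0$, so $x$ is a K-T point.

Let $\delta>0$, so that $\rho>0$. From (3.1) and (3.2),

$$-\nabla f^Td=d^{0T}Hd+\lambda^{0T}\Sigma\lambda+\lambda^{0T}\omega=\delta^0+\lambda^{0T}\omega=\delta-\rho e^T\lambda^0\ge\theta\delta.$$

Also $a_j^Td=\omega_j<0$ whenever $s_j=0$. Hence (2.1) holds for small $t$. Finally $d\ne0$, so $\mu_{k+1}>0$. $\square$

From now on we suppose that the algorithm does not stop.

**Lemma 3.3.** *At every iteration:*

(i) $\delta+\|v\|+\|\omega\|\le Cr$ *and* $\|\lambda-\lambda^0\|\le C\|\omega\|$;

(ii) $s_j|\lambda_j|\le C\mu_jr$ *for all $j$, and* $\|\nabla f+A\lambda^0\|+|\lambda^0|_s\le Cr$;

(iii) $\underline\mu r^2+d^THd+\|\omega\|^2\le C(\zeta+\zeta^2)$ *and* $\mathcal E(d,\lambda)\le C(\delta+\delta^2)$.

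*Proof.* By (3.6), $\rho\le\zeta\le\delta\le Cr$. Put $w=d-d^0$ and $\pi=\lambda-\lambda^0$. Then $Hw+A\pi=0$ and $A^Tw=\Sigma\pi+\omega$, so $\mathcal E(w,\pi)=-\pi^T\omega$. By (3.3) and (3.4), $\|\pi\|\le C\mathcal E(w,\pi)^{1/2}$. Together with (3.5) this gives

$$\|\pi\|^2+\mathcal E(w,\pi)+\underline\mu\|w\|^2\le C\|\omega\|^2.\tag{3.7}$$

To bound $v$ we use $\sum_j\pi_ja_j^Tw=-w^THw\le0$. If $\lambda_j^0\ge0$, then

$$\pi_ja_j^Tw=\sigma_j\pi_j^2-\rho\pi_j\ge-\rho|\pi_j|.$$

If $\lambda_j^0<0$, then $a_j^Tw=a_j^Td-\sigma_j\lambda_j^0$ and $\sigma_j\pi_j=a_j^Td+\rho-(1+\sigma_j)\lambda_j^0$. Therefore

$$\pi_ja_j^Tw=\pi_ja_j^Td-\lambda_j^0(a_j^Td+\rho)+(1+\sigma_j)(\lambda_j^0)^2.$$

Summing over $j$, we obtain

$$\|v\|^2\le C(\|\pi\|+\|v\|)(r+\rho)\le C(\|v\|+r)r.$$

Thus $\|v\|\le Cr$, and (i) follows.

Part (ii) follows from (i), because $s_j\lambda_j=\mu_j(a_j^Td-\omega_j)$ and $\nabla f+A\lambda^0=-Hd-A\pi$.

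For (iii), note that $\|v\|^2\le\zeta$, so $\|\omega\|^2\le C(\zeta+\zeta^2)$. The quantity $\underline\mu\|d^0\|^2+d^{0T}Hd^0$ is at most $C\|d^0\|^2$, and by (3.5) it is also at most $C\delta$. Hence it is at most $C\zeta$. Now combine these bounds and $\mathcal E(d^0,\lambda^0)\le\delta$ with (3.7). $\square$

The next lemma is where rule (1.1) enters.

**Lemma 3.4.** *For all $k\ge1$ and all $j$,*

$$r+\|\lambda^0\|+\|\lambda\|\le C,\qquad \delta\le Cr',\tag{3.8}$$

$$\|\nabla f+A\lambda'\|+|\lambda'|_s\le Cr',\qquad |\lambda_j'|+r'\le C\mu_j,\tag{3.9}$$

$$r'r^2+d^THd+\|\omega\|^2\le C\rho\le C\delta,\qquad \mathcal E(d,\lambda)\le C\delta,\tag{3.10}$$

$$\|\lambda-\lambda'\|\le C\big(r'+\min\{r,\sqrt\delta\}\big).\tag{3.11}$$

*Proof.* We first show that (3.9) holds whenever $r'\le R$, with a constant depending on $R$. Lemma 3.3(ii) at iteration $k-1$ and (3.3) give $\|\lambda'\|\le C$. The first part of (3.9) then follows from the same lemma and $\|x_k-x_{k-1}\|\le2r'$. By (1.1), $\mu_j\ge c\max\{\lambda_j',r'\}$. Negative components of $\lambda'$ have size at most $\|v_{k-1}\|\le Cr'$. This proves the second part.

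Suppose $r'\le1$. Then (3.9) gives $\lambda'^T\Sigma\lambda'\le C|\lambda'|_s\le Cr'$, and (3.5) gives $r'\|d^0\|^2\le C\delta^0$. Hence

$$\delta^0=\lambda'^T\Sigma\lambda^0-(\nabla f+A\lambda')^Td^0\le C\sqrt{r'\delta^0},$$

so $\delta^0\le Cr'$. We have $A(\lambda^0-\lambda')=-Hd^0-(\nabla f+A\lambda')$. Thus (3.3), (3.4) and (3.9) yield $\|\lambda^0-\lambda'\|\le C\sqrt{r'}$. It follows that $\|v\|\le\|v_{k-1}\|+C\sqrt{r'}\le C\sqrt{r'}$, and $\delta\le Cr'$.

Suppose $r'>1$. Then $\underline\mu\ge c$, so $c\|d^0\|^2\le\delta^0\le C\|d^0\|$ and $\delta^0\le C$. By (3.3) and (3.4), $\lambda^0$ is bounded, so $\delta\le C$.

In both cases $\delta\le C\min\{r',1\}\le C\underline\mu$, and Lemma 3.3(iii) gives $r\le C$. Lemma 3.3 and (3.3) now bound $\lambda^0$ and $\lambda$. This proves (3.8), and hence (3.9) for every $k\ge1$.

Since $\lambda^0$ is bounded, $\rho\ge c\zeta$, and (3.10) follows from Lemma 3.3(iii). Finally, Lemma 3.3(ii), (3.4) and (3.10) give $\|Hd\|+|\lambda|_s\le C\min\{r,\sqrt\delta\}$. Applying (3.3) to $\lambda-\lambda'$ and using (3.9) proves (3.11). $\square$

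Write

$$\Delta_k=f(x_k)-f^*,\qquad D_k=f(x_k)-f(x_{k+1}).$$

Step 2 and (3.6) give $D_k\ge\alpha\theta t_k\delta_k$.

**Theorem 3.5.** *Under B1–B3, either Algorithm B stops at a solution, or $\delta_k\to0$, $\operatorname{dist}(x_k,X^*)\to0$, and both $\lambda_k^0$ and $\lambda_k$ converge to $\lambda^*$.*

*Proof.* The directions are bounded. For $0<t\le1$, Taylor's formula, (3.2), (3.6) and (3.10) give

$$g_j(x+td)\le-s_j\Big(1-t\frac{\lambda_j}{\mu_j}\Big)-t\rho+\frac{t^2}2d^T\nabla^2g_j\,d+Ct^3r^3,\tag{3.12}$$

$$f(x+td)-f(x)-\alpha t\nabla f^Td\le-(1-\alpha)\theta t\delta+Ct^2\delta+Ct^3r^3.\tag{3.13}$$

By Lemma 3.4, $\lambda_j/\mu_j\le C/r'$ and $r^2\le C\rho/r'$. Hence (2.1) holds for all $t\le cr'$, and

$$t_k\ge cr_{k-1}\ge c\delta_k.\tag{3.14}$$

So $\sum_k\delta_k^2\le C\sum_kD_k<\infty$. By (3.1), (3.4) and (3.10), each of

$$\|\nabla f+A\lambda^0\|,\qquad|\lambda^0|_s,\qquad\|v\|,\qquad\|\lambda-\lambda^0\|$$

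is at most $C\sqrt\delta$. Every limit point of the bounded sequence $(x_k,\lambda_k^0)$ is therefore a K-T pair, and the claims follow. $\square$

## 4. Rate of Convergence

We add one assumption, which is void when all constraints are affine.

**B4.** Each nonaffine $g_j$ satisfies either $0<\lambda_j^*<\bar\mu$, or $g_j<0$ on $X^*$.

Let $Z$ be the set of indices of nonaffine constraints of the second kind. By Theorem 3.5, for all large $k$,

$$s_j\ge c\quad(j\in Z),\qquad\qquad c\le\lambda_j,\ \ c\le\lambda_j'<\bar\mu\quad(g_j\text{ nonaffine},\ j\notin Z).\tag{4.1}$$

The next two lemmas bound the decrease from below and the error from above.

**Lemma 4.1.** *Under B1–B4, for all large $k$,*

$$D_k\ge c\,\delta\min\{1,r'/r\},\tag{4.2}$$

$$D_k\ge c\,(r'r)^{3/2}\qquad\text{if } r'\le3r.\tag{4.3}$$

*Proof.* Put

$$T=\min\Big\{1,\ \sqrt{r'/r},\ \frac{r'}{\min\{r,\sqrt\delta\}}\Big\}.$$

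We show that (2.1) holds for all $t\le c_1T$ when the constant $c_1$ is small enough.

By (3.9) and (3.11), $\lambda_j/\mu_j\le C(1+\min\{r,\sqrt\delta\}/r')$. So the first term on the right of (3.12) is nonpositive. By (3.10),

$$t^2r^3\le c_1^2r'r^2\le Cc_1^2\rho.$$

If $j\notin Z$, then either $\nabla^2g_j=0$ or $\mu_j\ge c$. In the latter case $d^T\nabla^2g_j\,d\le d^THd/\mu_j\le C\rho$. Thus the right sides of (3.12), for $j\notin Z$, and of (3.13) are nonpositive. The constraints in $Z$ remain satisfied because $s_j\ge c$ and $tr\le Cc_1$.

Consequently $D_k\ge c\delta T$, which implies (4.2). For (4.3), use $\delta\ge cr'r^2$ to get

$$\delta T\ge c\min\{r'r^2,\ (r'r)^{3/2},\ r'^{3/2}r\}.$$

When $r'\le3r$, each term is at least $c(r'r)^{3/2}$, since $r\le C$. $\square$

**Lemma 4.2.** *Under B1–B4 there is a constant $C_0$ such that, for all large $k$,*

$$\Delta_k\le C_0(\delta+r^2+r'r).\tag{4.4}$$

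*Proof.* Put $U=\delta+r^2+r'r$. We first prove

$$|\lambda|_s\le CU.\tag{4.5}$$

If $|\lambda_j|\ge\mu_j/2$, then $s_j|\lambda_j|\le2\sigma_j\lambda_j^2\le C\delta$ by (3.10). Otherwise (1.1) and (3.11) give

$$\mu_j\le r'+|\lambda_j'|\le\tfrac12\mu_j+C(r'+r).$$

Then $\mu_j\le C(r'+r)$, and Lemma 3.3(ii) gives $s_j|\lambda_j|\le C(r'+r)r$. This proves (4.5).

Next, for every large $k$ there is a point $\bar x\in X^*$, depending on $k$, with

$$s_j(\bar x)\le2s_j(x_k)\qquad(j=1,\dots,m).\tag{4.6}$$

Suppose that infinitely many iterates had no such point. A subsequence of them would converge to some $\bar x\in X^*$. This $\bar x$ satisfies (4.6) late in the subsequence, trivially when $s_j(\bar x)=0$ and by continuity when $s_j(\bar x)>0$. That is a contradiction.

Now consider

$$\ell=f+\sum_{j\notin Z}\lambda_jg_j,$$

with the current $\lambda_j$ held fixed. By (4.1), only affine constraints can have negative coefficients, so $\ell$ is convex.

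For $j\in Z$, (4.5) gives $|\lambda_j|\le CU$, and (3.9) gives $\mu_j\le r'+|\lambda_j'|\le Cr'$. For nonaffine $g_j$ with $j\notin Z$, (1.1) and (4.1) give $|\mu_j-\lambda_j'|\le r'$, so $|\mu_j-\lambda_j|\le C(r'+r)$ by (3.11). Hence

$$\|\nabla\ell(x)+Hd\|\le CU,\qquad\|\nabla^2\ell(x)-H\|\le C(r'+r).$$

Taylor's formula now yields $\|\nabla\ell(x+d)\|\le CU$. The point $x+d$ need not be feasible, but it lies in a fixed bounded set. Using convexity twice, and then $d^THd\le C\delta$, we obtain

$$\ell(\bar x)\ge\ell(x+d)-CU\ge\ell(x)+\nabla\ell(x)^Td-CU\ge\ell(x)-CU.$$

Finally $\ell(x)\ge f(x)-|\lambda|_s$, and (4.6) gives $\ell(\bar x)\le f^*+2|\lambda|_s$. So (4.4) follows from (4.5). $\square$

These lemmas do not give a decrease of order $\Delta_k^{3/2}$ at each iteration, because $r'/r$ is not controlled. We obtain such a decrease on average.

**Theorem 4.3.** *Under B1–B4, either Algorithm B stops at a solution, or there is a constant $C$, depending on the problem, the parameters and the initial data, such that*

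$$f(x_k)-f^*\le C/k^2\qquad(k\ge1).$$

*Proof.* Choose $k_0\ge1$ so that (4.2)–(4.4) and $\Delta_k\le1$ hold for $k\ge k_0$. Since $\delta\le Cr$ and the directions are bounded, (4.4) implies

$$c\Delta_k\le r_k\le C\qquad(k\ge k_0).\tag{4.7}$$

Fix $\varepsilon\in(0,1]$. The constants below do not depend on $\varepsilon$. The set

$$K=\{k>k_0\mid\varepsilon/2<\Delta_k\le\varepsilon\}$$

is a finite interval of integers. Put

$$u_k=r_k/\sqrt\varepsilon,\qquad P_k=\max\{\Lambda u_k,\ 1/u_k\},\qquad \Lambda=\max\{1,16C_0\}.$$

The number $P_k$ measures how far $r_k$ is from the length $\sqrt\varepsilon$ of a typical cubic Newton step. By (4.7),

$$1\le P_k\le C\varepsilon^{-1/2}\tag{4.8}$$

for $k\in K$ and for the index just before $K$. We claim that

$$1+\log P_k-\log P_{k-1}\le C\varepsilon^{-3/2}D_k\qquad(k\in K).\tag{4.9}$$

Let $Q=P_k/P_{k-1}$. The left side of (4.9) is negative if $Q<1/3$, and it is always at most $Q$. So it suffices to prove $Q\le C\varepsilon^{-3/2}D_k$ when $Q\ge1/3$.

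*Case 1: $P_k=\Lambda u_k$.* The two terms in $P_{k-1}$ give

$$Q\le u_k/u_{k-1},\qquad Q\le\Lambda u_{k-1}u_k.$$

By the first inequality $r'\le3r$. Then (4.3) and the second inequality yield

$$\varepsilon^{-3/2}D_k\ge c(u_{k-1}u_k)^{3/2}\ge cQ^{3/2}\ge cQ.$$

*Case 2: $P_k=1/u_k$.* Now

$$u_k^2\le1/\Lambda,\qquad Q\le1/(\Lambda u_{k-1}u_k),\qquad Q\le u_{k-1}/u_k.$$

The first two inequalities give $r^2+r'r\le4\varepsilon/\Lambda\le\varepsilon/(4C_0)$. As $\Delta_k>\varepsilon/2$, (4.4) forces $\delta\ge\varepsilon/(4C_0)$. The third inequality gives $r'/r\ge1/3$, so $D_k\ge c\varepsilon$ by (4.2). Hence (4.8) yields

$$Q\le P_k\le C\varepsilon^{-1/2}\le C\varepsilon^{-3/2}D_k.$$

This proves (4.9). Sum it over $K$, and use (4.8) and $\sum_{k\in K}D_k\le\varepsilon$. The result is

$$|K|\le\log(C\varepsilon^{-1/2})+C\varepsilon^{-1/2}\le C\varepsilon^{-1/2}.$$

Adding these bounds for $\varepsilon=1,\frac12,\dots,2^{-i}$ shows that at most $k_0+1+C2^{i/2}$ indices have $\Delta_k>2^{-i-1}$. Since $\Delta_k$ is decreasing, the theorem follows. $\square$

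**Corollary 4.4.** *Let the constraints be affine, let $X$ be bounded, and let the active gradients be independent at every point of $X$. Let $f$ be convex on $E^n$ with a locally Lipschitz Hessian. Then for all admissible parameters and initial data, Algorithm B stops at a solution or satisfies $f(x_k)-f^*=O(k^{-2})$.*

*Proof.* Since $X$ contains no line, $A$ has rank $n$, and B3 holds. Assumption B4 is void. $\square$

We finish this section by checking that the fast local convergence of Algorithm A has not been lost. The argument follows the pattern of [1, 2].

**Theorem 4.5.** *Assume B1–B3. Suppose that strict complementarity and the second order sufficient condition hold at a solution $x^*$, and that $\lambda_j^*\le\bar\mu$ for all $j$. If Algorithm B does not stop, then $x_{k+1}=x_k+\hat d_k$ for large $k$, and $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

*Proof.* The solution is unique, so $x_k\to x^*$. Let $J$ be the active set at $x^*$ and $W=\nabla^2_{xx}L(x^*,\lambda^*)$. For $j\in J$ we eventually have $\mu_j\ge c$, so $a_j^Td=\sigma_j\lambda_j+\omega_j\to0$. Moreover

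$$d^T\nabla^2_{xx}L(x_k,\lambda^*)d\le Cd^THd\to0.$$

The second order condition gives $r_k\to0$. Hence $\mu_k\to\lambda^*$, $I_k=J$ for large $k$, and $F_k$ tends to the nonsingular matrix $F(x^*,W,\lambda^*)$.

Put $\xi=x-x^*$. Then

$$F_k\binom{\xi+d^0}{\lambda^0-\lambda^*}=\binom{H\xi-\nabla_xL(x,\lambda^*)}{MA^T\xi-G\lambda^*}=o(\|\xi\|).$$

It follows that $\omega=o(\|\xi\|)$, $d=-\xi+o(\|\xi\|)$ and $\rho=O(r^2)$.

Let $\chi=\max_{j\in J}|\mu_j/\lambda_j-1|$, which tends to zero. For $j\in J$ we have $s_j=O(r)$ and $v_j=0$, so $g_j(x+d)=O(\chi r+r^2)$. If $J\ne\emptyset$, Step 1(3) therefore gives $\|\hat d-d\|+\|\hat\lambda\|=O(\chi r+r^2)$, no reset occurs, and

$$g_j(x+\hat d)=-\phi/\mu_j+O(\chi r^2+r^3)=-(1+o(1))\phi/\mu_j\qquad(j\in J).$$

If $J=\emptyset$, then $\hat d=d$. In either case $x+\hat d$ is feasible and $x+\hat d-x^*=o(r)$. Since $\phi=o(r^2)$, expanding $L(\cdot,\lambda^*)$ gives $f(x+\hat d)=f^*+o(r^2)$. The same expansion gives

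$$f(x)-f^*=\lambda^{*T}s+\tfrac12\xi^TW\xi+o(r^2),$$

$$-\nabla f^Td=\xi^TW\xi+\sum_{j\in J}\lambda_j^*a_j^Td+o(r^2)\le\xi^TW\xi+(1+o(1))\lambda^{*T}s+o(r^2).$$

By quadratic growth, $N=\lambda^{*T}s+\xi^TW\xi\ge cr^2$. Thus $f(x)-f(x+\hat d)\ge(\frac12-o(1))N$ and $-\nabla f^Td\le(1+o(1))N$. Since $\alpha<\frac12$, the point $x+\hat d$ is accepted. $\square$

## 5. Implementation Issues

An iteration needs one factorization of $F_k$ and three solves. Backtracking never changes the matrix. By (3.14) and (4.7), it uses $O(\log(1/\varepsilon))$ trial points per iteration while the error exceeds $\varepsilon$. Step 1(3) is needed only for Theorem 4.5, and the other results on Algorithm B remain true with $\hat d_k=d_k$.

Assumption B3 holds whenever the constraints include a finite bound on every variable. It can also be enforced by adding a redundant constraint $\|x-x_0\|^2\le R^2$ with $R>\operatorname{diam}X_0$, which preserves B1, B2 and B4.

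Theorem 4.3 has three limitations. It uses exact Hessians. Its constant involves the index from which (4.1) and (4.6) hold, and we do not bound this index uniformly over problems. It also does not cover a nonaffine constraint that is active at a solution with multiplier zero. We have made no numerical experiments.

## 6. Examples of Slow Convergence

The first example uses the interpolation technique of Cartis, Gould and Toint [15].

**Theorem 6.1.** *For every $\nu>2$ there are a problem satisfying B1–B4, with $n=m=1$, and initial data for which Algorithm B has $f(x_k)-f^*\ge ck^{-\nu}$ for all $k\ge1$.*

*Proof.* Take the constraint $-1-y\le0$. Put $a=(\nu-2)/3$, and for $k\ge-1$ let

$$y_k=(k+k_1)^{-a},\qquad r_k=y_k-y_{k+1},$$

where $k_1$ is large. The function $\psi(p)=p(1+\theta p)/(1+p)$ is increasing for $p\ge0$, and $\psi(p)\sim p$ at $0$. Define $p_k>0$ for $k\ge0$ by

$$\psi(p_k)=r_{k-1}r_k/(1+y_k).$$

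We have $r_k\sim a(k+k_1)^{-a-1}$ and $r_{k+1}/r_{k-1}=1-(2a+2+o(1))/(k+k_1)$. So for large $k_1$,

$$\tfrac12p_k\le p_{k+1}<p_k\le2r_k^2\le r_k,\qquad r_{k-1}\le\min\{1,\bar\mu\}.$$

Let $f'=0$ on $(-\infty,0]$ and $f'=p_0$ on $[y_0,\infty)$. In between, let

$$f'(y_{k+1}+tr_k)=p_{k+1}+(p_k-p_{k+1})(3t^2-2t^3)\qquad(0\le t\le1).$$

Then $f$ is convex, $f''(y_k)=0$, and $f''$ is Lipschitz with constant 12. Assumptions B1–B4 hold.

Start from $y_0$ with $\mu_0=r_{-1}$, and suppose that iteration $k$ begins at $y_k$ with weight $r_{k-1}$. Then

$$\lambda^0=p_k,\qquad d^0=-(1+y_k)p_k/r_{k-1},\qquad\zeta=\delta=p_k|d^0|,\qquad I_k=\emptyset.$$

Consequently

$$\hat d=d=d^0+\rho=-(1+y_k)\psi(p_k)/r_{k-1}=-r_k.$$

The step is accepted because $f(y_k)-f(y_{k+1})\ge p_{k+1}r_k\ge\alpha p_kr_k$. The next weight is $r_k$. By induction the iterates are the points $y_k$, and

$$f(y_k)-f^*\ge\sum_{i\ge k}p_{i+1}r_i\ge c(k+k_1)^{-2-3a}.\qquad\square$$

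The second example shows why Algorithm A had to be changed. Its arc bends away from the active constraints by at least $\|d_k\|^\tau$. Since $\tau<3$, this costs more than the amount $\|d_k\|^3$ that a cubic Newton step gains.

**Theorem 6.2.** *Let $\bar\mu\ge1$ and $\nu>2/(4-\tau)$. For every sufficiently large even $q$, the problem*

$$\min\ y^q+z\qquad\text{s.t.}\quad-1-y\le0,\quad-z\le0$$

*has initial data for which Algorithm A of [1], run with the exact (positive semidefinite) Hessians, satisfies $f(x_k)-f^*\ge ck^{-\nu}$ for all $k\ge1$. The problem satisfies B1–B4, and its solution is unique and strictly complementary.*

*Proof.* The solution is $(0,0)$ with $\lambda^*=(0,1)$, and the last assertion is immediate. The coefficient matrices are nonsingular as in Lemma 3.2. Let $q\ge4$. For $y>0$ put

$$p=qy^{q-1},\qquad R=\sqrt{p(1+y)},\qquad\kappa=(q-1)R/y.$$

As $y\to0$ we have $\kappa\to0$ and $R=o(\kappa)$. All order symbols below refer to this limit. We show that, for small $y_0$, the conditions

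$$0<y\le y_0,\qquad\mu_2=1,\qquad\tfrac12(1-\kappa)R\le\mu_1\le2R,\qquad0\le z\le\frac6\alpha R^3\tag{6.1}$$

are preserved by an iteration. They hold initially for $z_0=0$ and $\mu_0=(R,1)$.

*Directions.* Every linear system separates into a $y$-part and a $z$-part. The first system gives

$$d_y^0=-\frac{R^2}{\kappa R+\mu_1},\qquad0<\lambda_1^0\le p,\qquad d_z^0=-z,\qquad\lambda_2^0=1.$$

By (6.1),

$$\frac12-\frac\kappa4\le\frac1{2+\kappa}\le\frac{|d_y^0|}R\le\frac2{1+\kappa}\le2-\kappa.\tag{6.2}$$

In the notation of Section 2, $v_1=O(R^4)$, $v_2=O(R^5)$ and $\varrho=O(R^5)$. A right side $M\omega$ changes $d_y$ by at most $|\omega_1|$ and changes $d_z$ by $-\omega_2$. It leaves $\lambda_2=1$. Hence

$$d_y=d_y^0+O(R^4),\qquad d_z=-z+O(R^5),\qquad r=|d_y^0|+O(R^4),$$

and $z<-\nabla f^Td=O(R^3)$.

Further, $I_k=\{2\}$ and $\phi=r^\tau$. The correction is

$$\hat d_y-d_y=\frac{\phi}{\kappa R+\mu_1}=o(R),\qquad\hat d_z-d_z=\phi+O(R^5).$$

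It is not reset, and $\nabla f^T(\hat d-d)\ge\phi/2$.

*Step length.* The search terminates because $\nabla f^Td<0$, and $d_z>0$ when $z=0$. For the accepted $t$, convexity and the descent test give

$$t\nabla f^Td+\tfrac12t^2\phi\le\alpha t\nabla f^Td.$$

So $t=O(R^{3-\tau})$. Marking the new values by $+$, we obtain

$$0\le y-y^+\le3tR=O(R^{4-\tau}).\tag{6.3}$$

Thus $y^+>0$, and the relative changes of $R$ and $\kappa$ are $O(t\kappa)=o(\kappa)$.

*Invariance.* The new weights are $\mu_1^+=r$ and $\mu_2^+=1$. The bounds in (6.2) lie inside $[\frac12(1-\kappa),2]$ with a margin of at least $\kappa/4$. All the errors above have relative size $o(\kappa)$, so $\mu_1^+$ satisfies (6.1). The descent test also gives

$$z^+\le(1-\alpha t)z+p(y-y^+)\le\frac6\alpha R^3\Big(1-\frac{\alpha t}2\Big)\le\frac6\alpha(R^+)^3.$$

Therefore (6.1) holds at every iteration.

Put $b=(q-1)(4-\tau)/2>1$. By (6.3), $y_{k+1}\ge y_k-Cy_k^b$, so $y_{k+1}^{1-b}\le y_k^{1-b}+C$. Hence

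$$f(x_k)-f^*\ge y_k^q\ge ck^{-q/(b-1)}.$$

Since $q/(b-1)\to2/(4-\tau)$ as $q\to\infty$, the theorem follows. $\square$
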